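# Explanations in the Structural-Model Approach: Limits of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the causal graph determines the cost of deciding Halpern–Pearl explanations, beyond the cost of deciding causes. Effects are primitive events, contexts are listed explicitly, and an explanation may use any number of variables from a designated candidate set. For each of the original, updated, and modified definitions, we identify a width of the graph that governs this cost. Under the non-uniform Exponential Time Hypothesis, and for any fixed domain bound of at least 81, explanations on a class of graphs are tractable iff causes are tractable and the width is logarithmic. For the modified definition, this holds for every class. For the updated definition, it holds whenever each variable with several parents has a private candidate input. For the original definition, it holds whenever no candidate is an ancestor of another, and a quasi-polynomial analogue holds for every class. On causal trees with bounded domains and in-degree, deciding explanations is polynomial under the updated definition and coNP-complete under the other two.

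## 1 INTRODUCTION

Explaining an observed event is a basic task in diagnosis, planning, and the analysis of learned systems. In the structural-model approach of Halpern and Pearl, an explanation is a minimal conjunction of facts that is a cause of the event in every possible context where it holds. Three versions of this idea are in use: the *original* definition [13], the *updated* definition of the journal papers [14], and the *modified* definition of Halpern's book [12, 4].

Deciding causes is intractable in general [9, 1], and so is deciding explanations [11]. Eiter and Lukasiewicz [10] found the first tractable cases, for the original definition. These are causal trees, width-bounded layered graphs, and graphs with a given width-bounded decomposition. They raised the question of finding further classes.

In all these cases, an explanation has a bounded number of variables, so its minimality can be checked by trying every subset. But explanations may be long even though actual causes, under the original definition, are single variables. For long explanations, minimality is a problem of its own, because a weak cause may stop being one when a true conjunct is added.

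**Example 1.1** *(tank)* A tank has a heater $a$, a relief valve $b$, and a pump $d$. It bursts ($Y=1$) iff the pump runs and either the valve is closed or the heater is on. That is, $Y=d\wedge(\neg b\vee a)$. Suppose that $a=b=d=0$. Under the original definition, $a=0$ is a weak cause of $Y=0$: if the pump ran with the valve open, the heater would decide the outcome. But $a=0\wedge b=0$ is not a weak cause, since with the valve closed, running the pump bursts the tank in any case. □

We identify the graph patterns that permit this effect, and we measure how much computation they can carry. The contributions are as follows.

- We define one width for each definition: *trap width*, *bypass width*, and *leaf width*. At width $\omega$, explanations can be decided with $2^{O(\omega)}$ times polynomially many tests for causes. The exception is the original definition when some candidate is an ancestor of another, where our bound is $n^{O(\omega)}$ for $n$ variables. No decomposition has to be supplied.

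- We show that *every individual graph* of width $\omega$ encodes satisfiability with $\Omega(\omega)$ variables, over bounded domains. For the updated definition, this assumes private inputs, which can be added without changing the width.

- Under the non-uniform Exponential Time Hypothesis, we obtain the dichotomies stated in the abstract. They require no closure property of the graph class.

- We settle the case of long explanations on causal trees and on layered graphs of bounded width. With bounded domains and in-degree, trees are tractable under the updated definition and coNP-complete under the other two. Layered graphs of width three are coNP-complete under all three if explanations may use every layer. Causes are tractable in all these cases.

Hardness of explanations is known for unrestricted graphs [11] and for depth-two models with an unrestricted classifier [5]. Bassan, Huang, and Katz [2] study related minimality problems for probabilistic explanations of classifiers. Lower bounds that hold graph by graph follow the example of Marx [16] for constraint satisfaction and of Chandrasekaran, Srebro, and Harsha [3] for probabilistic inference. There the governing parameter is treewidth, whereas our widths can be linear in $n$ at treewidth at most two.

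## 2 PRELIMINARIES

Paths are directed, and $P[v,v']$ is the part of a path $P$ from $v$ to $v'$. We write $A+b$ and $A-b$ for $A\cup\{b\}$ and $A\setminus\{b\}$. Logarithms are binary. We use three standard facts.

- *Turán's bound.* An undirected graph with $m$ nodes and at most $jm$ edges has an independent set of size at least $m/(2j+1)$.
- *Dilworth's theorem* [8]. A finite partial order whose antichains have size at most $k$ can be partitioned into at most $k$ chains.
- *The Sauer–Shelah lemma* [18]. A family of subsets of an $n$-element set that shatters no set larger than $k$ has at most $(n+1)^k$ members.

### 2.1 CAUSAL MODELS AND FRAMES

A *causal model* $M=(U,V,F)$ has exogenous variables $U$, endogenous variables $V$, and an equation for each $v\in V$ that computes its value from those of its parents. Endogenous domains are finite, explicitly given, and have at least two values. Equations are given as circuits. The parent graph on $V$ is acyclic, so a *context* $u$, which is a value for $U$, determines a value $A(u)$ for every $A\subseteq V$. We write $Y_x(u)$ for the value of $Y$ when the equations of $X\subseteq V$ are replaced by the constants $x$.

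A *frame* $\Gamma=(G,K,Y)$ consists of a directed acyclic graph $G$ on $V$, an *effect* $Y\in V$, and a set of *candidates* $K\subseteq V-Y$. We put $n=|V|$. A model is *on* $\Gamma$ if its parent graph on $V$ is $G$. As in [10], dependence on exogenous variables is unrestricted. From now on, "parent" refers to $G$.

The frame has *unrelated candidates* if no candidate is an ancestor of another. This holds for the candidates in all the tractable classes of [10].

A *private input* of $v$ is a candidate that has no parents and whose only child is $v$. The frame *has private inputs* if every variable with at least two parents has one.

### 2.2 CAUSES

Fix a context $u$ and a set $A\subseteq V$, and let $x=A(u)$ and $y=Y(u)$. Under the original definition, $A=x$ is a *weak cause* of $Y=y$ if there is a *witness* $(W,w,\bar x)$, where $W\subseteq V\setminus A$ and $w,\bar x$ are values for $W,A$, such that:

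**(a)** $Y_{\bar xw}(u)\ne y$.

**(b)** $Y_{xw\hat z}(u)=y$ for all $\hat Z\subseteq V\setminus(A\cup W)$, where $\hat z=\hat Z(u)$.

We say that the variables in $\hat Z$ are *reset*. The updated definition requires (b) also for every restriction of $w$ to a subset $W'\subseteq W$. The modified definition requires (a) with $w=W(u)$. In each case, an *actual cause* is a minimal weak cause.

We call $A\subseteq K$ *effective* in $u$ if the following holds:

- under the original and updated definitions, $A=A(u)$ is a weak cause of $Y=Y(u)$;
- under the modified definition, some variable of $A$ belongs to an actual cause of $Y=Y(u)$.

A *cause test* asks whether a given set $A\subseteq K$ is effective in a given context.

### 2.3 EXPLANATIONS

An instance of the *explanation problem* consists of a frame, a model on it, a list $\mathcal C$ of contexts, a set $X\subseteq K$, and values $x$ for $X$ and $y$ for $Y$. For $A\subseteq X$, consider two conditions:

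**G1.** $A$ is effective in every $u\in\mathcal C$ with $A(u)=x|A$ and $Y(u)=y$.

**G2.** $Y_{x|A}(u)=y$ for every $u\in\mathcal C$.

Under the original and updated definitions, $A$ is *good* if it satisfies G1. Then $X=x$ is an *explanation* of $Y=y$ relative to $\mathcal C$ if:

**EX1.** $Y(u)=y$ for all $u\in\mathcal C$.

**EX2.** $X$ is good.

**EX3.** No proper subset of $X$ is good.

**EX4.** $X(u)=x$ and $X(u')\ne x$ for some $u,u'\in\mathcal C$.

Under the modified definition [4, Definition 5], $A$ is good if it satisfies both G1 and G2. An explanation must then satisfy EX2 and EX3, and some $u\in\mathcal C$ must have $X(u)=x$ and $Y(u)=y$.

## 3 WIDTHS AND MAIN RESULTS

### 3.1 THREE WIDTHS

A *trap* for $b\in K$ consists of a path $P$ from a candidate $a$ to $Y$, a variable $d\ne b$, and arrows $d\to c'$ and $b\to c$, such that:

**T1.** Neither $b$ nor $d$ is on $P$.

**T2.** Both $c'$ and $c$ are on $P$ after $a$, and $c'$ precedes or equals $c$.

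**T3.** The only candidate on $P$ before $c'$ is $a$.

The *core* of the trap consists of $d$ and $P[c',Y]$. A set $S\subseteq K$ is *exposed* if each $b\in S$ has a trap in which $P$ and $d$ avoid $S$. The **trap width** $\tau(\Gamma)$ is the largest size of an exposed set.

A *bypass* for $b\in K$ is a pair of paths $(P,P')$ from a common variable to $Y$, such that $P$ contains $b$ and $P'$ does not. A *rack* is a collection of disjoint nonempty sequences $Z_1,\dots,Z_r$ of distinct candidates with the following property: every $b\in Z_s$ has a bypass that avoids the other sequences and the members of $Z_s$ before $b$. The **bypass width** is

$$\beta(\Gamma)=\max_{\text{racks}}\ \sum_{s=1}^r\log(|Z_s|+1),$$

where the empty rack has value $0$. Adding new private inputs does not change $\beta$. They have no bypasses, and a bypass that starts at one of them can be started at its child.

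A set $I\subseteq K$ is *unblocked* if every $v\in I$ has a path to $Y$ that avoids $I-v$. This notion comes from the removal of irrelevant variables in [10]. The **leaf width** $\lambda(\Gamma)$ is the largest size of an unblocked set.

**Example 3.1** *(tank continued)* Let $K=\{a,b\}$. The path $a\to Y$ and the variable $d$ form a trap for $b$, with $c'=c=Y$. There is no bypass. If the valve opens automatically with the pump, so that $b=d$, then $d\to b\to Y$ and $d\to Y$ form a bypass for $b$. The effect of Example 1.1 then occurs under the updated definition. □

### 3.2 RESULTS

Our first theorem bounds the work that explanations require beyond cause tests. It needs no bound on domains or degrees.

**Theorem 3.2** *On every frame, the explanation problem can be decided, with an oracle for cause tests, in time polynomial in the input size and in*

*(a) $(n+1)^{3\tau}$ under the original definition, or $2^{5\tau}$ if the candidates are unrelated;*

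*(b) $2^{20\beta}$ under the updated definition;*

*(c) $2^{\lambda}$ under the modified definition.*

The second theorem gives a converse for each individual frame.

**Theorem 3.3** *Let $\Gamma$ be a frame, and let $\omega$ be $\tau$, $\beta$, or $\lambda$ for the original, updated, or modified definition, respectively. In the updated case, assume that $\Gamma$ has private inputs. For every 3CNF formula $\psi$ with at most $\omega/4-2$ variables, there is an explanation instance on $\Gamma$ that is positive iff $\psi$ is unsatisfiable. Its endogenous domains have size at most $81$, $16$, or $2$, respectively. It is computable in polynomial time from $\psi$, $\Gamma$, and polynomial-size advice that depends only on $\Gamma$.*

We use the Exponential Time Hypothesis [15] in the following non-uniform form: there is a $\delta>0$ such that, for all sufficiently large $m$, satisfiability of 3CNF formulas with $m$ variables has no circuits of size $2^{\delta m}$.

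**Theorem 3.4** *Assume this hypothesis. Let $\mathcal K$ be a class of frames, and fix a bound of at least $81$ on the size of endogenous domains. The explanation problem on $\mathcal K$ is decidable in polynomial time iff cause tests on $\mathcal K$ are, and*

*(a) $\tau=O(\log n)$ on $\mathcal K$, for the original definition, provided that the frames have unrelated candidates;*

*(b) $\beta=O(\log n)$ on $\mathcal K$, for the updated definition, provided that the frames have private inputs;*

*(c) $\lambda=O(\log n)$ on $\mathcal K$, for the modified definition.*

*For the original definition and arbitrary $\mathcal K$, the explanation problem is decidable in quasi-polynomial time iff cause tests are, and $\tau=(\log n)^{O(1)}$ on $\mathcal K$.*

Section 4 develops common tools. Sections 5–7 prove Theorems 3.2 and 3.3, one definition at a time. Section 8 proves Theorem 3.4.

## 4 IRRELEVANT SUBSETS AND TESTS

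This section applies to both the original and the updated definition.

After fixing a context and renaming values, we may assume that every variable has actual value $0$. We call such a set of equations on $G$ a *system*. In the *zero system*, all equations are constant, and no set of candidates is effective. In the *OR system*, a variable is $1$ if some parent is nonzero, and $0$ otherwise. There, every set of candidates that contains an ancestor of $Y$ is effective, with $W=\emptyset$.

### 4.1 REMOVING IRRELEVANT SUBSETS

Call $b\in K\setminus A$ *harmless at* $A$ if $A+b$ is effective in every system in which $A$ is. In that case, if $A+b\subseteq X$ and $A$ is good, then $A+b$ is good.

Only variables in the contingency set $W$ can do harm.

**Lemma 4.1** *If $A$ has a witness $(W,w,\bar x)$ and $b\in K\setminus(A\cup W)$, then $A+b$ is effective.*

**Proof.** Extend $\bar x$ by the value that $b$ takes under $\bar xw$. This preserves (a). Each instance of (b) for $A+b$ is an instance for $A$ in which $b$ is reset. □

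An *obstruction* for $b$ is the core of a trap for $b$ under the original definition, and the set of variables on a bypass for $b$ under the updated one. Lemmas 5.1 and 6.1 will show:

**(H)** If $b$ has no obstruction disjoint from $A$, then $b$ is harmless at $A$.

Call $A\subseteq X$ *saturated* if every $b\in X\setminus A$ has an obstruction disjoint from $A$. Let $N(X)$ be the number of saturated subsets of $X$. This number bounds the search required by EX3.

**Lemma 4.2** *Given (H), the explanation problem is decidable, with an oracle for cause tests, in time polynomial in the input size and $N(X)$.*

**Proof.** Suppose that EX3 fails, and let $A$ be maximal among the good proper subsets of $X$. If $A$ is not saturated, then $A+b$ is good for some $b\in X\setminus A$, and so $A=X-b$. It therefore suffices to examine the saturated sets and the sets $X-b$. Each takes at most $|\mathcal C|$ cause tests.

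Whether $b$ has an obstruction disjoint from $A$ is decidable in polynomial time. For traps, try all $a,d,c',c$ and test reachability; T3 can be restored by starting at the last candidate before $c'$. For bypasses, try all starting variables.

Let $\mathrm{cl}(A)$ result from $A$ by repeatedly adding a member of $X$ that has no obstruction disjoint from the current set. Every saturated superset of $A$ contains each added variable. Hence $\mathrm{cl}(A)$ is the least saturated superset of $A$. All saturated sets are thus reached from $\mathrm{cl}(\emptyset)$ by steps $A\mapsto\mathrm{cl}(A+b)$, and a graph search lists them. □

### 4.2 ENCODING FORMULAS

The *product* of several systems has tuples as values and evaluates its equations coordinatewise. It expresses disjunction.

**Lemma 4.3** *A set is effective in a product iff it is effective in some factor.*

**Proof.** Extend a witness for one factor by zeros in the other coordinates. Those coordinates stay zero in every instance of (b), so this is a witness for the product. Conversely, project a witness for the product to a coordinate in which $Y$ is nonzero in (a). □

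A *test family* consists of disjoint sets $T,Z_1,\dots,Z_r\subseteq K$, where each $Z_s=(z_{s,1},z_{s,2},\dots)$ is nonempty and ordered, and a system $\sigma_{s,i}$ for each $z_{s,i}$. All variables in these systems have one common domain $D$. Let $p_s(A)$ be the largest $i$ with $z_{s,i}\in A$, or $0$ if there is none. We require:

**(T)** If $T\subseteq A\subseteq T\cup Z_1\cup\dots\cup Z_r$ and $p_s(A)\le i$, then $A$ is effective in $\sigma_{s,i}$ iff $z_{s,i}\notin A$.

The *capacity* of the family is $\sum_s\lfloor\log(|Z_s|+1)\rfloor$.

**Lemma 4.4** *From a test family of capacity $k\geq1$ and a 3CNF formula $\psi$ with fewer than $k$ variables, one can construct in polynomial time an explanation instance on $\Gamma$, with domain size $|D|^4$, that is positive iff $\psi$ is unsatisfiable. The instance always satisfies EX1, EX2, and EX4.*

**Proof.** Shorten $Z_s$ to its first $m_s=2^{k_s}-1$ members, where $k_s=\lfloor\log(|Z_s|+1)\rfloor$. Put $X=T\cup\bigcup_sZ_s$, $x=0$, and $y=0$. The *code* of $A\subseteq X$ is the $k$-bit string formed by the binary representations of the numbers $p_s(A)$. The code of $X$ is $1^k$.

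Regard $\psi$ as a formula in $\xi_1,\dots,\xi_{k-1}$, and let $\gamma$ denote the remaining bit. Form $\psi'$ by adding $\gamma$ to every clause and adding all clauses $\neg\gamma\vee\xi_j$. The satisfying assignments of $\psi'$ are $1^k$ and those of $\psi$ extended by $\gamma=0$.

A pair $(\sigma,H)$, where $\sigma$ is a system and $H\subseteq X$, describes a context as follows. Use the equations of $\sigma$, but for each variable in $H$, exchange the name $0$ with that of another value. In this context $Y=0$, and G1 demands exactly that

$$A\cap H\ne\emptyset\quad\text{or}\quad A\text{ is effective in }\sigma.$$

One exogenous variable can select among any list of such contexts with common domains.

The zero system with $H=\{v\}$ expresses "$v\in A$", and with $H=Z_s$ it expresses "$p_s(A)\ne0$". By (T), for $i\ge1$ and $A\supseteq T$, the pair $(\sigma_{s,i},\{z_{s,j}: i<j\le m_s\})$ expresses "$p_s(A)\ne i$". A disjunction of up to four such conditions is expressed by the product of their systems and the union of their sets $H$. We pad each product to four factors with zero systems.

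Let $\mathcal C$ consist of contexts expressing the following:

1. $v\in A$, for each $v\in T$.
2. $\bigvee_s\,p_s(A)\ne i_s$, for each clause of $\psi'$ and each choice of positions $i_s$ that falsifies it. Here $s$ ranges over the at most four sequences that hold the bits of the clause.
3. $p_s(A)\ne m_s$ or $v\in A$, for each $s$ and each $v\in Z_s$.

Also add the OR system, over the same domains, with $H=\emptyset$. Since $T$ is effective in $\sigma_{1,1}$, it contains an ancestor of $Y$. So this context excludes no superset of $T$.

The construction has polynomial size. EX1 holds, and EX4 holds by item 3 and the OR context. Every good set contains $T$ and has a code that satisfies $\psi'$. Conversely, each satisfying assignment is the code of a good set, namely $T$ together with the corresponding initial segments of the $Z_s$. In particular, $X$ is good. By items 1 and 3, it is the only good set with code $1^k$. Hence a good proper subset exists iff $\psi$ is satisfiable. □

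## 5 THE ORIGINAL DEFINITION

### 5.1 UPPER BOUND

We begin by showing that a conjunct can do harm only through a trap.

**Lemma 5.1** *Property (H) holds under the original definition.*

**Proof.** Let $(W,w,\bar x)$ be a witness for $A$ in some system, and suppose that no trap for $b$ has a core disjoint from $A$. Call a path *free* if it avoids $A\cup W$ after its first variable. Let $L$ be the set of variables outside $A$ that lie on a free path from $A$ to $Y$. Since $Y$ differs in (a) and (b), we have $Y\in L$.

Let $W^*=V\setminus(A\cup L)$, and let $w^*$ be its value under $\bar xw$. We claim that $(W^*,w^*,\bar x)$ is a witness. Condition (a) is unchanged. For (b), consider a parent $v\in W^*\setminus W$ of a variable in $L$. No free path leads from $A\cup L$ to $v$, since otherwise $v\in L$. So under $w$, the value of $v$ is $w^*(v)$ for every setting of $A$ and every reset within $L$. Fixing $W^*$ therefore changes no value in $L$, which proves the claim.

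If $b\in L$, apply Lemma 4.1. So let $b\in W^*$. For $A+b$, take the contingency set $W^*-b$, and extend $\bar x$ by $w^*(b)$. Again (a) is unchanged.

For (b), set $A+b$ to zero, set $W^*-b$ according to $w^*$, and reset any $\hat Z\subseteq L$. Let $c\in L$ be a child of $b$. Let $L_c$ consist of $c$ and the variables with a path to $c$ inside $L$.

No $c'\in L_c$ has a parent $d\in W^*-b$. Otherwise, take a free path from $A$ through $c'$ and $c$ to $Y$, and start it at the last candidate before $c'$. With $d$, it forms a trap for $b$ whose core avoids $A$.

Thus all parents of variables in $L_c$ belong to $L_c\cup(A+b)$. By induction, all of $L_c$ has value zero. So every child of $b$ in $L$ is zero, and we may reset these children without changing any value. After that, changing $b$ to $w^*(b)$ affects no variable in $L$. The result is an instance of (b) for $A$, and so $Y=0$. □

**Proof of Theorem 3.2(a).** Suppose that the saturated subsets of $X$ shatter $S$. For each $b\in S$, some saturated set meets $S$ in exactly $S-b$. So $b$ has a trap whose core avoids $S$. By T3, the only variable of $P$ that can lie in $S$ is then its start $a$. Join $b$ to $a$ whenever $a\in S$. An independent set in this graph is exposed, so $|S|\le3\tau$ by Turán's bound. The Sauer–Shelah lemma gives $N(X)\le(n+1)^{3\tau}$.

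Now let the candidates be unrelated, and let $E$ be the set of candidates that have a trap. Choose one trap for each $b\in E$. Apart from $b$, the only candidates it can involve are $a$ and $d$. Turán's bound gives $|E|\le5\tau$. Every saturated set contains $X\setminus E$, so $N(X)\le2^{5\tau}$.

In both cases, Lemma 4.2 completes the proof. □

### 5.2 LOWER BOUND

Every trap can simulate Example 1.1.

**Lemma 5.2** *For every trap for $b$, there is a system with domain $\{0,1,2\}$ in which a set $A\subseteq K$ with $A\cap P=\{a\}$ and $d\notin A$ is effective iff $b\notin A$.*

**Proof.** Define

$$g(p,d)=\begin{cases}0&d=0,\\1&d\ne0,\ p=0,\\2&d\ne0,\ p\ne0,\end{cases}\qquad h(q,b)=\begin{cases}1&q=2,\text{ or }q=1\text{ and }b=0,\\0&\text{otherwise.}\end{cases}$$

The variable $c'$ applies $g$ to its predecessor on $P$ and to $d$. The variable $c$ applies $h$ to its predecessor on $P$ and to $b$. If $c'=c$, it computes $h(g(p,d),b)$, where $p$ is its predecessor. The other variables of $P$ after $a$ copy their predecessors. All remaining equations are constant zero.

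Let $b\notin A$. Set $W=\{b,d\}$ to $1$. Changing $a$ to $1$ gives $Y=1$. When $a=0$, the first argument of $h$ is $0$ or $1$ under all resets, so $Y=0$. Hence $A$ is effective.

Let $b\in A$, and suppose that there is a witness. Compare (a) with the instance of (b) without resets. Since $Y$ differs, $W$ avoids $P[c,Y]$, and the first argument $q$ of $h$ is nonzero in (a). Either $q$ is determined by a setting in $W$, or it is the output of $g$ and is nonzero iff $d$ is. Since $d\notin A$, the value of $d$ is the same in both cases. So $q\ne0$ also in (b). There $b=0$, and hence $Y=1$, a contradiction. □

It remains to make many traps work together.

**Proof of Theorem 3.3, original definition.** Let $S$ be exposed with $|S|=\tau$, and fix a topological order. For each $b\in S$, choose a trap $(P_b,a_b,d_b,c'_b,c_b)$ in which $P_b$ and $d_b$ avoid $S$, with $c'_b$ as early as possible.

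For $b,v\in S$, the variable $a_v$ is not on $P_b[c'_b,Y]$. Otherwise, follow $P_b$ up to $a_v$ and continue along $P_v$. This path avoids $S$. It also avoids $d_b$, which is not on $P_b$ and precedes all of $P_v$. With the arrows $d_b\to c'_b$ and $v\to c_v$, it forms a trap for $v$. But $c'_b$ is earlier than $c'_v$, contrary to our choice.

Color the variables red or blue independently at random. Let $S'$ consist of all $b\in S$ with $a_b$ red and $d_b$ blue. Some coloring gives $|S'|\ge\tau/4$. Put $T=\{a_b:b\in S'\}$. For each $b\in S'$, the set $T\cup S'$ omits $d_b$. By T3 and the previous paragraph, it meets $P_b$ only in $a_b$.

By Lemma 5.2, the set $T$ and the one-element sequences $(b)$ for $b\in S'$ form a test family of capacity $|S'|$. Apply Lemma 4.4. □

At trap width zero, explanations admit a hitting-set description like that of diagnoses in Reiter's theory [17].

**Corollary 5.3** *Under the original definition, $\tau(\Gamma)=0$ iff, in all systems on $G$, the effective subsets of $K$ are exactly those that contain an actual cause. In that case, $A\subseteq X$ is good iff, for each $u\in\mathcal C$ with $Y(u)=y$, it contains some $v$ that has $v(u)\ne x(v)$ or is an actual cause in $u$.*

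**Proof.** If there are no traps, effectiveness passes to supersets by Lemma 5.1. Minimal effective sets are actual causes, and these are singletons [9]. If there is a trap, then in the system of Lemma 5.2, the set $\{a\}$ is effective and $\{a,b\}$ is not. □

## 6 THE UPDATED DEFINITION

### 6.1 UPPER BOUND

Bypasses now take the place of traps.

**Lemma 6.1** *Property (H) holds under the updated definition.*

**Proof.** Let $(W,w,\bar x)$ be a witness for $A$, and suppose that no bypass for $b$ avoids $A$. By Lemma 4.1, we may assume that $b\in W$. Remove $b$ from $W$ and extend $\bar x$ by $w(b)$. This preserves (a).

Consider an instance of (b) for $A+b$. It sets $A+b$ to zero, sets some $W'\subseteq W-b$, and resets some $\hat Z$. If no path from $b$ to $Y$ avoids $A$, we can drop the setting of $b$ without changing $Y$. This gives an instance of (b) for $A$.

Otherwise, let $J$ be the set of variables other than $b$ that have a path to $b$ avoiding $A$. Every path from $J$ to $Y$ meets $A+b$, or there would be a bypass avoiding $A$. So dropping all settings and resets in $J$ does not change $Y$. All parents of $J+b$ lie in $J\cup A$. Hence $J$ now has value zero, and the equation of $b$ returns zero. We may thus drop the setting of $b$ as well, and we again reach an instance of (b) for $A$. So $Y=0$. □

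The next result shows that many saturated sets always yield a large rack.

**Theorem 6.2** *Under the updated definition, $N(X)\le2^{20\beta(\Gamma)}$ for every $X\subseteq K$.*

**Proof.** Every saturated set contains $\mathrm{cl}(\emptyset)$. Delete this set from $G$ and $X$. This preserves $N=N(X)$ and creates no new rack. So we may assume that every member of $X$ has a bypass, and in particular a path to $Y$.

For distinct $v,v'\in X$, write $v<v'$ if every path from $v$ to $Y$ contains $v'$. This is a strict partial order. Let $\ell$ be the largest size of an unblocked subset of $X$.

*Step 1: $X$ splits into at most $3\ell$ chains.* We adapt a covering argument used for directed trees with many leaves [7]. Let $L$ be an antichain. Suppose that every path from some $v\in L$ to $Y$ meets $L-v$. At least two different members of $L-v$ occur first on such paths, since a unique one would be greater than $v$. For each such $v$, join two of these first members by an edge.

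By Turán's bound, the resulting graph on $L$ has an independent set $I$ with $|I|\ge|L|/3$. From each $v\in L$, we can reach either $Y$ or a later member of $L\setminus I$ without passing another member of $L$. Repeating this gives a path to $Y$ that avoids $I-v$. So $I$ is unblocked, and $|L|\le3\ell$. By Dilworth's theorem, $X$ is partitioned into chains $X_1,\dots,X_k$ with $k\le3\ell$.

*Step 2: counting.* Call $b\in X_s$ *fresh* if it has a bypass that avoids all smaller members of $X_s$. The least member of $X_s$ is fresh.

Let $A$ be saturated. Let $I(A)$ consist of those $v\in A$ that have a path to $Y$ avoiding $A-v$. This set is unblocked. It also determines $A$, because a member of $X$ is in $A$ iff all its paths to $Y$ meet $I(A)$. Indeed, the last member of $A$ on any path to $Y$ is in $I(A)$, while each member of $X\setminus A$ has a path to $Y$ that avoids $A$.

The latter fact also shows that $A\cap X_s$ is an initial segment of $X_s$. By saturation, the member that follows this segment, if any, is fresh. Only the last member of the segment can belong to $I(A)$.

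Let $f_s(A)$ be the number of fresh members of $A\cap X_s$ if $I(A)$ meets $X_s$, and let $f_s(A)=0$ otherwise. In the first case $f_s(A)\ge1$, and the segment ends just before the next fresh member, or at the end of $X_s$ if there is none. So the vector $(f_s(A))_s$ determines $I(A)$, and hence $A$.

Let $\Pi$ be the maximum of $\prod_s(f_s(A)+1)$ over all saturated $A$. Then

$$N\le\sum_{f\in\{0,1,\dots\}^k}\left(\frac{\Pi}{\prod_s(f_s+1)}\right)^{2}=\Pi^2\left(\frac{\pi^2}{6}\right)^{k}\le\Pi^2\,2^{3\ell}\le\max(\Pi,2^\ell)^5 .$$

We obtain an unblocked set $\{t_1,\dots,t_r\}$ and disjoint chains $Z_1,\dots,Z_r$ such that:

- each member of $Z_s$ is at most $t_s$;
- each member of $Z_s$ has a bypass avoiding the smaller members of $Z_s$;
- $\prod_s(|Z_s|+1)\ge N^{1/5}$.

If $\Pi\ge2^\ell$, take a set $A$ that attains $\Pi$. Let the $t_s$ be the members of $I(A)$, and let the $Z_s$ be the fresh members of the corresponding initial segments. Otherwise, take an unblocked set of size $\ell$ and put $Z_s=\{t_s\}$.

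Call the $t_s$ *tops*. Fix a path $Q_s$ from $t_s$ to $Y$ that avoids the other tops. Note that any path to $Y$ that meets $Z_j$ contains $t_j$.

*Step 3: each $b\in Z_s$ has a bypass that avoids the smaller members of $Z_s$ and meets at most one other chain.* Start with a bypass $(P,P')$ that avoids the smaller members. The part $P[b,t_s]$ contains no other top $t_j$, since otherwise $Q_j$ would lead from $b$ to $Y$ around $t_s$. Replace $P[t_s,Y]$ by $Q_s$. This introduces no smaller member of $Z_s$, as these are ancestors of $b$.

If $P$ contains a top before $b$, let $t_j$ be the last one, and use the pair $(P[t_j,Y],Q_j)$. The path $Q_j$ avoids $t_s$, and hence all of $Z_s$. So the pair is a bypass of the required kind, with tops $t_s$ and $t_j$ only.

Otherwise, $t_s$ is the only top on $P$. If $P'$ contains no top, we are done. If its first top is $t_j$, replace $P'[t_j,Y]$ by $Q_j$. For $j\ne s$, the new part avoids $Z_s$. For $j=s$, we have $b<t_s$ because $P'$ avoids $b$, so the new part avoids $b$ and the smaller members by acyclicity. Again, at most one top other than $t_s$ occurs.

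*Step 4: extracting a rack.* Select each chain independently with probability $1/2$. In a selected chain, keep those members whose bypass from Step 3 meets no other selected chain. The kept members, in increasing order, form a rack.

Let $\zeta_s$ be the number of members kept from $Z_s$. Then $\mathbb E[\zeta_s]\ge|Z_s|/4$. By concavity, $\log(\zeta_s+1)\ge(\zeta_s/|Z_s|)\log(|Z_s|+1)$. Therefore

$$\beta\ \ge\ \mathbb E\sum_s\log(\zeta_s+1)\ \ge\ \frac14\sum_s\log(|Z_s|+1)\ \ge\ \frac1{20}\log N.\qquad\square$$

Theorem 3.2(b) follows from Lemmas 4.2 and 6.1 and Theorem 6.2.

### 6.2 LOWER BOUND

With private inputs, every rack carries a test family.

**Proof of Theorem 3.3, updated definition.** Take a rack that attains $\beta$, and let $T$ be the set of all private inputs. No private input has a bypass, so $T$ is disjoint from the rack.

Let $b=z_{s,i}$, and let $(P,P')$ be its bypass from the rack. Let $d$ be the last variable of $P$ before $b$ that is on $P'$, and let $c$ be the first such variable after $b$. Then $Q=P[d,c]$ and $R=P'[d,c]$ share only their ends, and $b$ is interior to $Q$. Let $q$ and $e$ be the predecessors of $c$ on $Q$ and $R$. They are distinct, so $c$ has a private input $a$.

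No variable of $Q$, $R$, or $P[c,Y]$ is in $T$, since $d$ has two children and all the others have parents. By the rack property, a set $A$ as in (T) can meet these three paths only in $b$.

Define a binary system $\sigma_{s,i}$ by

$$c=e\wedge(\neg q\vee a).$$

The interior variables of $Q$ and $R$, and the variables of $P$ after $c$, copy their predecessors. All other equations are constant zero. We verify (T).

Let $b\notin A$. Let $W$ consist of $d$ and the interior of $Q$, all set to $1$. Changing $a$ to $1$ gives $Y=1$. Now consider any instance of (b), so that $a=0$. If $e=1$, then $d=1$. In that case each interior variable of $Q$ is set to $1$ or copies a $1$, since members of $W$ cannot be reset. So $q=1$. Hence $c=0$ and $Y=0$ in every instance, and $A$ is effective.

Let $b\in A$, and suppose that there is a witness. It sets no variable of $P[c,Y]$ to $1$, because keeping only that setting would violate (b). Since $Y=1$ in (a), the set $W$ therefore avoids $P[c,Y]$, and $e=1$ in (a). So the witness sets some variable $v\ne c$ of $R$ to $1$. Take $W'=\{v\}$ in (b), without resets. Then $e=1$, while $b=0$ gives $q=0$. Hence $Y=1$, a contradiction.

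This test family has capacity at least $\beta/2$, since $\lfloor t\rfloor\ge t/2$ for $t\ge1$. Apply Lemma 4.4. □

## 7 THE MODIFIED DEFINITION

Here G1 always passes to supersets, so the difficulty comes from G2 alone.

**Proof of Theorem 3.2(c).** First check that $X$ is good and that some context has $X(u)=x$ and $Y(u)=y$. Let $I$ consist of those $v\in X$ that have a path to $Y$ avoiding $X-v$. Then $|I|\le\lambda$.

For $b\in X\setminus I$, the value of $b$ does not affect $Y$ once $X-b$ is set. So $X-b$ satisfies G2. If some good set omits $b$, then $X-b$ also satisfies G1, and is good. It thus suffices to examine these sets $X-b$ and the at most $2^\lambda$ subsets of $X$ that contain $X\setminus I$. □

**Proof of Theorem 3.3, modified definition.** Let $\psi$ have $m$ variables, with no variable repeated within a clause. Form $\psi'$ with a guard $\gamma$ as in Lemma 4.4, and add one more variable as a positive unit clause. Identify the $m+2$ variables of $\psi'$ with an unblocked set $X$. Read $A\subseteq X$ as the assignment that makes exactly the members of $A$ true. Use binary domains, and put $x=0$ and $y=0$.

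For each clause, create a context in which every $v\in X$ has the constant equation $1$. Once $A$ is set to zero, the value of $v$ tells whether $v\in A$. For each variable $v$ of the clause, take a path to $Y$ that avoids $X-v$. Its first arrow supplies $1$ iff the literal of $v$ is false, and each later arrow supplies the value of its tail. Each variable outside $X$ on these paths computes the conjunction of what its incoming path arrows supply. All other equations are constant zero. Setting $A$ to zero then gives $Y=0$ iff $A$ satisfies the clause.

Add one context with the OR system. There $X=0$ and $Y=0$, and each $v\in X$ is an actual cause. For nonempty $A$, this is the only context with $A(u)=0$, so G1 holds. The empty set violates the unit clause. Thus the good sets are exactly the satisfying assignments of $\psi'$. The set $X$ is one of them, and it is the only one iff $\psi$ is unsatisfiable. □

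## 8 CLASSES OF CAUSAL GRAPHS

### 8.1 THE DICHOTOMY

**Proof of Theorem 3.4.** The conditions are sufficient by Theorem 3.2.

For necessity, we first reduce cause tests to explanations on the same frame and domains. Under the original and updated definitions, let a system $\sigma$ and a nonempty set $X$ be given. In the notation of Lemma 4.4, take the context $(\sigma,\emptyset)$ and a context expressing "$v\in A$" for each $v\in X$. Then EX1, EX3, and EX4 hold, and EX2 holds iff $X$ is effective in $\sigma$. Under the modified definition, $v$ belongs to an actual cause in $u$ iff $v=v(u)$ is an explanation of $Y=Y(u)$ relative to $\{u\}$.

Now suppose that explanations are decidable in polynomial time, but the relevant width $\omega$ is not $O(\log n)$. Choose frames in $\mathcal K$ with $\omega/\log n\to\infty$, and put $m=\lfloor\omega/4\rfloor-2$. Since $m\le n$, a 3CNF formula with $m$ variables and no repeated clause has size $n^{O(1)}$. Hardwire the frame and the advice of Theorem 3.3. This gives circuits for satisfiability of size $n^{O(1)}=2^{o(m)}$ for infinitely many $m$, contrary to the hypothesis.

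In the quasi-polynomial case, the circuits have size $2^{O((\log n)^j)}$ for a fixed $j$. If $\tau$ is not polylogarithmic, choose frames with $\tau/(\log n)^j\to\infty$ to reach the same contradiction. □

### 8.2 TREES AND LAYERED GRAPHS

On graphs of bounded treewidth, the oracle can be removed by a standard argument.

**Proposition 8.1** *If domain size, in-degree, and the treewidth of $G$ are bounded, then cause tests take polynomial time under each definition, and the explanation problem is in coNP.*

**Proof.** In a fixed context, label each variable by its equation table, and each arrow by its position among the parents. There are finitely many labels. A setting of variables, and the solution under that setting, are each described by boundedly many sets of variables. So effectiveness is defined by a fixed monadic second-order formula. By Courcelle's theorem [6], every such formula can be evaluated in polynomial time on structures of bounded treewidth. A failure of EX3 is witnessed by a good proper subset, and the remaining conditions can be checked directly. □

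Under these bounds, Theorem 3.2 gives polynomial algorithms for explanations of any length in the following cases.

- *Original definition:* no child of a candidate has a second parent. Then $\tau=0$.
- *Updated definition:* the candidates have no parents, or every variable has at most one path to $Y$. Then $\beta=0$.
- *Updated and modified definitions:* the candidates lie on boundedly many chains of the order $<$ from Theorem 6.2. Comparable variables cannot occur in different sequences of a rack, or together in an unblocked set. So $\beta=O(\log n)$ and $\lambda=O(1)$.

We finally return to the two concrete graph classes of [10]. A *causal tree* is a tree directed towards $Y$. A graph is *layered of width $l$* if it can be partitioned into layers of size at most $l$, the last being $\{Y\}$, such that each arrow leads to the next layer.

**Theorem 8.2** *Fix a domain bound of at least $81$ and an in-degree bound of at least $3$, and allow arbitrary candidate sets.*

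*(a) On causal trees, the explanation problem is polynomial under the updated definition, and coNP-complete under the original and modified definitions.*

*(b) On layered graphs of width $3$, it is coNP-complete under all three definitions.*

**Proof.** Membership in coNP follows from Proposition 8.1. Trees have $\beta=0$, which gives the polynomial case.

For hardness in (a), take variables $c_1,\dots,c_m$, each with three parents $a_i,b_i,d_i$, and connect the $c_i$ to $Y$ by a binary tree. Let $K$ consist of all $a_i$ and $b_i$. The path from $a_i$ to $Y$ and the variable $d_i$ form a trap for $b_i$. With $T=\{a_1,\dots,a_m\}$, Lemma 5.2 gives a test family of capacity $m$. The $b_i$ also form an unblocked set.

For (b), put $Y=c_0$. For $1\le i\le m$, draw arrows from $c_i$ to $b_i$ and $d_i$, and from $a_i$, $b_i$, and $d_i$ to $c_{i-1}$. The layers are the sets $\{c_i\}$ and $\{a_i,b_i,d_i\}$. Take $K$ and $T$ as before. The path $a_i,c_{i-1},d_{i-1},\dots,c_0$ and the variable $d_i$ form a trap for $b_i$. The two paths from $c_i$ to $c_{i-1}$, continued through the $d_j$, form a bypass for $b_i$. Each $a_i$ is a private input. Thus the $b_i$ carry test families of capacity $m$ under the original and updated definitions, and they form an unblocked set.

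All these objects are constructible in time polynomial in $m$. So the reductions of Lemma 4.4 and Section 7 need no advice. □

Consequently, unless P = NP, two restrictions on explanations in [10] cannot be dropped: that $X$ is a singleton in a causal tree, and that $X$ is confined to the first layer of a layered graph.

## 9 SUMMARY AND OUTLOOK

We have measured, graph by graph, how much harder explanations are than causes, for primitive effects and explicitly listed contexts. Trap width, bypass width, and leaf width govern this difference under the original, updated, and modified definitions. Under the assumptions of Theorem 3.4, they determine exactly which classes with tractable causes also have tractable explanations. Bounded treewidth alone does not suffice under any of the definitions, unless P = NP.

Two gaps remain. For the original definition with related candidates, our upper and lower bounds differ by a logarithmic factor in the exponent, so only the quasi-polynomial boundary is determined. For the updated definition, the lower bound uses private inputs, and we leave frames without them unclassified. It would also be interesting to find the corresponding boundaries for listing all explanations and for succinctly represented sets of contexts.

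### References

[1] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. *J. Artif. Intell. Res.*, 58:431–451, 2017.

[2] S. Bassan, X. Huang, and G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.

[3] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proc. UAI*, pages 70–78, 2008.

[4] H. Chockler and J. Y. Halpern. Explaining image classifiers. arXiv:2401.13752, 2024.

[5] H. Chockler, D. A. Kelly, D. Kroening, and Y. Sun. Causal explanations for image classifiers. arXiv:2411.08875, 2024.

[6] B. Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Inf. Comput.*, 85:12–75, 1990.

[7] J. Daligault and S. Thomassé. On finding directed trees with many leaves. In *Proc. IWPEC*, 2009.

[8] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 51:161–166, 1950.

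[9] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. *Artif. Intell.*, 142:53–89, 2002.

[10] T. Eiter and T. Lukasiewicz. Causes and explanations in the structural-model approach: Tractable cases. In *Proc. UAI*, pages 146–153, 2002; arXiv:1301.0566. Extended version in *Artif. Intell.*, 170:542–580, 2006.

[11] T. Eiter and T. Lukasiewicz. Complexity results for explanations in the structural-model approach. *Artif. Intell.*, 154:145–198, 2004.

[12] J. Y. Halpern. *Actual Causality*. MIT Press, 2016.

[13] J. Y. Halpern and J. Pearl. Causes and explanations: A structural-model approach. Part I in *Proc. UAI*, 2001; Part II in *Proc. IJCAI*, 2001.

[14] J. Y. Halpern and J. Pearl. Causes and explanations: A structural-model approach. Parts I and II. *Brit. J. Philos. Sci.*, 56:843–887 and 889–911, 2005.

[15] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62:367–375, 2001.

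[16] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[17] R. Reiter. A theory of diagnosis from first principles. *Artif. Intell.*, 32:57–95, 1987.

[18] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.
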